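\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\OPT}{\texttt{OPT}}

\title{Red-Blue Pebbling with Many Processors:\\ Tight Worst-Case Bounds on Parallel I/O}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multiprocessor red-blue pebble game of B\"ohnlein, Papp and Yzelman, $k$ processors with fast memories of size $r$ execute a computational DAG over a shared slow memory. Their general upper bound for a DAG with $n$ nodes and in-degree $\Delta$ is $(\Delta+1)\cdot n$ I/O steps, whatever the values of $k$ and $r$. We determine how far this bound can be improved. For all $k\ge1$, $\Delta\ge2$, $r\ge\Delta+1$ and $n\ge Cr^4$, where $C$ is an absolute constant, the worst-case number of I/O steps is
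\[
\Theta\left(\frac{\Delta\cdot n}{\min\{k,\ \Delta+\log r\}}\right).
\]
The upper bound holds even for completely sequential DAGs, and uses no recomputation. The lower bound allows unlimited recomputation. In particular, there are DAGs of in-degree $2$ that need $\Omega(n/\log r)$ I/O steps on any number of processors.

As an application, we find, up to constant factors, the worst-case slowdown from splitting one fast memory among $k\ge2$ processors, provided that an I/O step costs at most $r$ compute steps or $k$ is large enough. This corrects a bound stated in earlier work.
\end{abstract}

\section{Introduction}

Moving data is often more expensive than operating on it. A schedule for a parallel machine must therefore decide when each value is fetched, as well as where each operation runs. The red-blue pebble game of Hong and Kung~\cite{HK} models this for one processor. A computation is a directed acyclic graph (DAG), red pebbles mark the values in a fast memory of size $r$, and blue pebbles mark the values in slow memory. B\"ohnlein, Papp and Yzelman~\cite{BPY} extended the game to $k$ processors with private fast memories. In their multiprocessor pebbling game (MPP), every processor can move one value in an I/O step, at a joint cost of $g$, or compute one node in a compute step, at a joint cost of $1$.

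The basic upper bound in this model comes from handling the nodes one by one: load the inputs, compute the node, and save it. For a DAG with $n$ nodes and in-degree $\Delta$, this takes at most $(\Delta+1)\cdot n$ I/O steps~\cite[Lemma~1]{BPY}. The bound underlies the approximation guarantee and the discussion of trade-offs in~\cite{BPY}, but it involves neither $k$ nor $r$. This may look unavoidable, since a DAG can be completely sequential and can use far more data than the fast memories hold.

To see why more processors may still help, consider a long chain in which every node also reads a new value from a table in slow memory. One processor needs a load for every node. With $k$ processors, we can cut the chain into pieces of $r-2$ nodes. The processors fetch the table entries for the next $k$ pieces simultaneously, in $r-2$ steps. They then compute their pieces in turn, passing on the current chain value with two I/O steps per piece. No two nodes are ever computed in parallel, yet the number of I/O steps per node drops to $\frac1k+\frac2{r-2}$. In a general DAG, however, the inputs of a piece may have been computed only shortly before, and then they cannot be fetched early. The question is how much of the saving survives.

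\medskip\noindent\textbf{Our Contribution.}
We answer this question up to constant factors in all parameters. Let
\[
\kappa:=\min\{k,\ \Delta+\log r\}.
\]
Firstly, every DAG can be pebbled with $n$ compute steps and $O(\Delta n/\kappa)$ I/O steps (Theorem~\ref{th:upper}). Secondly, both quantities are optimal in the worst case once $n\ge Cr^4$, so the worst-case cost of MPP is $\Theta((1+g\Delta/\kappa)\cdot n)$ (Corollary~\ref{cor:tight}). Thus the worst-case I/O falls in proportion to $1/k$ until $k$ reaches about $\Delta+\log r$, and further processors save only a constant factor.

The main technical result is the lower bound beyond this point (Theorem~\ref{th:lower}). It holds for any number of processors, even if their combined fast memory exceeds the size of the DAG and recomputation is free. It cannot be obtained by transferring single-processor bounds as in~\cite[Lemma~5]{BPY}, since that method never gives more than $(\Delta+1)\cdot n/k$.

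Finally, we revisit the ``fair'' comparison of~\cite{BPY} between one processor with memory $kr$ and $k\ge2$ processors with memory $r$ each. We show that the worst-case slowdown is $\Theta(1+g\Delta/\kappa)$ if $g\le r$ or $k\ge1200\log(gr)$ (Theorem~\ref{th:fair}). The slowdown of roughly $g\Delta$ stated in~\cite[Lemma~9]{BPY} for large $k$ and $\Delta$ cannot occur.

\section{Related Work}

MPP was introduced in~\cite{BPY}; we refer to the statements of the arXiv version. Later work considers weighted DAGs and exact solution methods~\cite{MBSP}, and the role of replication in scheduling~\cite{Repl}. Parallel communication lower bounds are known for many specific computations, such as matrix factorizations~\cite{Kwas} and the FFT~\cite{BSS}. Bandwidth-hard functions~\cite{RD,BRZ} are designed to force a large total number of transfers, whereas MPP counts parallel steps. We are not aware of an earlier tight worst-case bound on this number for arbitrary DAGs.

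The closest earlier result is due to Aggarwal, Chandra and Snir~\cite{ACS}, whose LPRAM model resembles MPP with unlimited fast memory and with inputs that start in slow memory. They show that every binary tree can be evaluated in $O(n/k+\sqrt n)$ communication steps, so communication can be parallelized even for trees of linear depth. The idea in our introductory example is also used in practice, under the name inter-core prefetching~\cite{KST}.

Our bounds resemble the $\Theta(n/\log n)$ worst-case space of black pebbling~\cite{HPV,PTC}, and we use several tools from that area. Grouping edges by scale and choosing a scale with few edges is the idea of Valiant's depth reduction~\cite{Val}. The graph behind our lower bound, and the way we grow sets from both ends of an interval, are due to Erd\H{o}s, Graham and Szemer\'edi~\cite{EGS}; we use the formulation via local expansion from~\cite{ABP18}. Replacing vertices by paths to reduce the in-degree follows~\cite{ABP17}. Forcing exponential time by repeatedly splitting time intervals is in the spirit of Lengauer and Tarjan~\cite{LT}. The only external result that our proofs rely on is Cook's bound for pyramids~\cite{Cook}, stated in Appendix~\ref{app:pool}.

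\section{Model Definition}

Throughout the paper, $k\ge1$, $g\ge1$, $\Delta\ge2$ and $r\ge\Delta+1$ are integers, and the DAG to be pebbled has $n$ nodes and in-degree at most $\Delta$. Logarithms have base $2$, and all hidden constants are absolute. We write $[a]=\{1,\dots,a\}$ and $(x,y]=\{x+1,\dots,y\}$.

\subsection{Multiprocessor Red-Blue Pebbling}

Each of the $k$ processors has red pebbles of its own shade, of which at most $r$ may be on the DAG at any time. Blue pebbles are shared and unlimited, and a node may carry several pebbles. A strategy starts with no pebbles and must end with a pebble on every sink. Pebbles can be removed at any time for free. They are placed in three kinds of steps, in each of which processors may also stay idle:
\begin{itemize}
\item \emph{Save:} every processor places a blue pebble on one node that has its red pebble.
\item \emph{Load:} every processor places its red pebble on one node that has a blue pebble.
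\item \emph{Compute:} every processor places its red pebble on one node whose in-neighbors all have its red pebble.
\end{itemize}
Save and load steps are \emph{I/O steps} and cost $g$ each. Compute steps cost $1$ each. The minimum total cost is denoted by $\OPT$.

\subsection{Model Discussion}

These are the rules of~\cite{BPY}. In particular, a node may be computed many times and by different processors, and several processors may load the same node in one step (see~\cite[Appendix~B.1]{BPY}). Every node must be computed at least once. The nodes of a directed path are first computed in the order of the path, and in distinct steps.

\section{Upper Bounds via Prefetching}\label{sec:upper}

\paragraph{One node per processor.}
A simple strategy already removes the factor $\Delta$ when $k\ge\Delta$.

\begin{lemma}\label{lem:simple}
Every DAG can be pebbled with $n$ compute steps and at most $(2+\Delta/k)\cdot n$ I/O steps.
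\end{lemma}

\begin{proof}
Cut a topological order into batches of $k$ nodes (the last may be shorter), and assign the nodes of each batch to distinct processors. Before a batch, all earlier nodes are blue and there are no red pebbles. In $\Delta$ load steps, each processor loads those in-neighbors of its node that lie in earlier batches; the first batch skips this. Then each node of the batch in turn is computed, saved, and loaded in a single step by all processors whose nodes need it. A processor only holds its node and the in-neighbors of that node. There are at most $2n+\Delta(\lceil n/k\rceil-1)$ I/O steps.
\end{proof}

\paragraph{Many nodes per processor.}
To go below one I/O step per node, we give longer segments to the processors. Number the nodes $0,1,\dots$ in topological order. A \emph{block of height $L$} is a set of nodes of the form $\{i\cdot2^L,\dots,(i+1)\cdot2^L-1\}$. To \emph{execute} a block $B$ means to compute each of its nodes once and make all of $B$ blue, starting from a configuration where all in-neighbors of $B$ outside $B$ are blue. An execution removes no pebbles and ignores the memory limit, but it may place red pebbles only on $B$ and the in-neighbors of $B$.

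\begin{lemma}\label{lem:block}
A block of height $L\ge1$ can be executed with at most $1000\cdot\Delta\cdot\left(\frac1k+\frac1L\right)\cdot2^L$ I/O steps.
\end{lemma}

\begin{proof}[Proof sketch]
Cut the block into equal segments, and give consecutive segments to different processors. The values passed from $2^j$ segments to the next $2^j$ segments can be moved by $2^j$ processors at once. Hence the cost of an edge decays geometrically with its scale, and by averaging, some segment length gives a cost of $O(\Delta/L)$ per node. This only works for segments that have no more than their fair share of the edges at each scale. We ensure that at most a quarter of the segments violate this, and execute those recursively.
\end{proof}

When $\Delta$ is small, a block of height $\Theta(\log r)$ fits into fast memory together with its in-neighbors. Combining the two lemmas gives our upper bound; the full proofs are in Appendix~\ref{app:upper}.

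\begin{theorem}\label{th:upper}
Every DAG can be pebbled without recomputation, using $n$ compute steps and $O(\Delta n/\kappa)$ I/O steps. Such a strategy can be found in polynomial time.
\end{theorem}

\section{Lower Bounds: The Limits of Parallel I/O}\label{sec:lower}

\paragraph{Few processors.}
For $k\le\Delta+\log r$, we need a DAG that keeps all $k$ processors busy with loads. With Section~\ref{sec:fair} in mind, we choose one that is easy for a single processor with the same total memory.

\begin{lemma}\label{lem:pool}
For $k\ge2$ and $n\ge24kr^3$, there is a DAG on which every strategy has at least $n/2$ compute steps and $\Omega(\Delta n/k)$ load steps. One processor with $kr$ red pebbles can pebble this DAG at cost $n+O(gkr^3)$.
\end{lemma}

The construction is a variant of the zipper gadget of~\cite{BPY}: a main chain reads random entries from a pool of $kr-2$ values. The proof is in Appendix~\ref{app:pool}.

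\paragraph{Arbitrarily many processors.}
Our main lower bound uses a DAG that does not depend on $k$.

\begin{theorem}\label{th:lower}
There is a constant $C$ such that for all $n\ge Cr^3$, there is a DAG on which every strategy, with any number of processors and any amount of recomputation, has at least $n$ compute steps and
\[
\Omega\left(\frac{\Delta\cdot n}{\Delta+\log r}\right)
\]
load steps.
\end{theorem}

\begin{proof}[Proof sketch]
The DAG is a chain of gadgets. Each gadget is a sequence of $N=r^{O(1)}$ \emph{cells}, with an expander between any two adjacent intervals of cells of equal length. A cell needs $O(\log N)$ inputs for this, so it is a path of $O(1+\log r/\Delta)$ nodes. We show that every gadget needs $\Omega(N)$ load steps.

Suppose there are far fewer. Then there is a cell $v$ such that for every $\ell$, only a small fraction of $\ell$ load steps happen while the last $\ell$ cells up to $v$ are first computed. A value cannot be loaded before it exists. Hence the processor that first completes $v$ has loaded from only a small fraction of these $\ell$ cells, for all $\ell$ at once, whatever the other processors do.

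By expansion, this processor must compute most of the earlier cells itself. Since it only has $r$ pebbles, the amount of recomputation doubles $\Omega(N/r)$ times as we move backwards from $v$. For suitable $N$, even the shortest way to do this would have more moves than there are configurations of $r$ pebbles, which is impossible. The full proof is in Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:tight}
There is a constant $C$ such that for all $n\ge Cr^4$, the following holds in the worst case over DAGs with $n$ nodes and in-degree at most $\Delta$. The minimum number of I/O steps is $\Theta(\Delta n/\kappa)$, and $\OPT=\Theta((1+g\Delta/\kappa)\cdot n)$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:upper} gives the upper bounds. If $\kappa=\Delta+\log r$, then Theorem~\ref{th:lower} gives the lower bounds. Otherwise $\kappa=k\le2r$, and we apply Lemma~\ref{lem:pool} with $\max\{k,2\}$ processors.
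\end{proof}

\section{The Cost of Splitting Fast Memory}\label{sec:fair}

Following the fair comparison of~\cite{BPY}, let $\OPT^{(1)}$ be the optimum for one processor with $kr$ red pebbles, and let $\OPT^{(k)}$ be the optimum for $k$ processors with $r$ red pebbles each. Let $\rho$ be the supremum of $\OPT^{(k)}/\OPT^{(1)}$ over all DAGs of in-degree at most $\Delta$.

Lemma~9 of~\cite{BPY} states that this ratio can approach $1+\frac{k-1}{k}\cdot g\cdot(\Delta-1)$. However, $\OPT^{(1)}\ge n$, so Lemma~\ref{lem:simple} gives
\[
\rho\le1+g\cdot(2+\Delta/k),
\]
which is strictly smaller whenever $k\ge3$ and $\Delta\ge9$. The argument in~\cite{BPY} charges a separate I/O step for each load, although loads of different processors can share a step. Our constructions give the correct order of magnitude; see Appendix~\ref{app:fair} for the proof.

\begin{theorem}\label{th:fair}
For all $k\ge2$, we have $\rho=O(1+g\Delta/\kappa)$. If $g\le r$ or $k\ge1200\log(gr)$, then $\rho=\Theta(1+g\Delta/\kappa)$.
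\end{theorem}

\appendix

\section{Prefetching: proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Executing a block: proof of Lemma~\ref{lem:block}}

We use induction on $L$. Let $B$ be the block. If $k=1$ or $L<16$, then one processor spends at most $\Delta+1\le2\Delta$ I/O steps on each node, which is within the bound. Otherwise, let $h=\lfloor\log\min\{k,L\}\rfloor$ and $K=2^h$. Then $K\le k$, $h\le L/4$ and $\frac1K\le2\left(\frac1k+\frac1L\right)$.

\paragraph{Choosing the segments.}
The \emph{height} of an edge inside $B$ is the height of the smallest block containing both its endpoints. Let $e_i$ be the number of such edges of height $i$, so $\sum_ie_i\le\Delta2^L$. Define
\[
F(a)=\sum_{j\ge1}(2/3)^j\cdot e_{a+j}.
\]
Then $\sum_aF(a)\le2\Delta2^L$. There are at least $\lfloor L/4\rfloor\ge L/5$ integers $a$ with $L/2\le a\le3L/4$, so we can fix one with $F(a)\le10\Delta2^L/L$.

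The \emph{segments} are the blocks of height $a$ in $B$. Let $m=2^a$ and $\beta=80\Delta m/L$. A segment is \emph{light} if for every $j\in[h]$, it is incident to at most $\beta\cdot(3/2)^j$ edges of height $a+j$. Otherwise it is \emph{heavy}. Each of these edges is incident to two segments, so the number of heavy segments is at most
\[
\sum_{j\in[h]}\frac{2e_{a+j}}{\beta\cdot(3/2)^j}\le\frac{2F(a)}{\beta}\le\frac14\cdot\frac{2^L}{m}.
\]

\paragraph{The strategy.}
The \emph{rounds} are the blocks of height $a+h\le L$ in $B$. We process them in order, and each round ends with all its nodes blue. Hence at the start of a round, all its in-neighbors outside the round are blue. A round has $K$ segments, so we can assign its light segments to distinct processors, their \emph{owners}. The round proceeds as follows.
\begin{enumerate}
\item In $\Delta m$ load steps, every owner loads the in-neighbors of its segment that lie outside the round.
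\item The segments are processed in order. A light segment is computed by its owner. A heavy segment is executed recursively, using all $k$ processors.

Whenever we finish the first half of a block $Z$ of height $a+j$ in the round, with $j\in[h]$, we make a \emph{transfer}. First, the owners in the first half of $Z$ save those of their nodes that have an out-neighbor in the second half. Then the owners in the second half load the in-neighbors of their segments that lie in the first half. These are all blue, since finished heavy segments are entirely blue.
\item In $m$ save steps, every owner saves its segment.
\end{enumerate}
An edge between two segments of the round goes from the first half to the second half of exactly one block $Z$. After the transfer of $Z$, its tail is blue. If its head is in a light segment, then the tail also has a red pebble of that segment's owner. Since no pebbles are removed, every segment can be processed when its turn comes. Red pebbles are only placed on $B$ and its in-neighbors.

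\paragraph{The cost.}
The edges between the halves of $Z$ have height $a+j$, and all owners work in parallel. By lightness, the transfer of $Z$ takes at most $2\beta\cdot(3/2)^j$ I/O steps. Apart from the recursive calls, a round therefore takes at most
\[
(\Delta+1)m+\sum_{j\in[h]}\frac{K}{2^j}\cdot2\beta\cdot(3/2)^j\le2\Delta m+6K\beta
\]
I/O steps. As a round has $Km$ nodes, this is at most $\frac{2\Delta}K+\frac{480\Delta}L\le484\Delta\left(\frac1k+\frac1L\right)$ per node. The heavy segments contain at most a quarter of the nodes, and $a\ge L/2$. By induction, the recursive calls add at most $\frac14\cdot1000\Delta\left(\frac1k+\frac2L\right)\le500\Delta\left(\frac1k+\frac1L\right)$ I/O steps per node of $B$. The sum is within the claimed bound. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

If $n\le r$, then no I/O is needed. If $\log r\le4\Delta$, then $\kappa\le5\Delta$, and Lemma~\ref{lem:simple} uses at most $11\Delta n/\kappa$ I/O steps.

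Now assume $n>r$ and $\log r>4\Delta$. Let $L=\lfloor\log(r/(\Delta+1))\rfloor$. Then $L\ge\log r-\Delta-1\ge\frac12\log r\ge\frac25\kappa$. Add fewer than $2^L<n$ isolated nodes to make the number of nodes a multiple of $2^L$. Execute the blocks of height $L$ in order, removing all red pebbles after each. A block and its in-neighbors have at most $(\Delta+1)2^L\le r$ nodes, so the memory limit is respected. By Lemma~\ref{lem:block}, the number of I/O steps is at most
\[
1000\Delta\cdot\left(\tfrac1k+\tfrac1L\right)\cdot2n\le7000\cdot\Delta n/\kappa.
\]
Finally, drop all moves on the added nodes. Every choice in the strategy is made by counting edges, so it can be found in polynomial time. \qed

\section{Few processors: proof of Lemma~\ref{lem:pool}}\label{app:pool}

A \emph{pyramid} has rows of $r+1,r,\dots,1$ nodes, and the $i$-th node of each row after the first has edges from nodes $i$ and $i+1$ of the previous row. It has at most $2r^2$ nodes, and its sink is called the \emph{apex}. Cook~\cite{Cook} showed that starting from an empty pyramid, the apex cannot be pebbled with $r$ pebbles using only computations and removals. Hence a processor with no pebble on a pyramid must load one of its nodes before it can hold the apex.

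\subsection{The access sequence}

Let $d=\Delta-1$, $M=kr-2$, $m=\lceil25kr/d\rceil$, $s=\lfloor r/10\rfloor$ and $u=r-2+s$. Call a sequence of sets $I_1,\dots,I_m\subseteq[M]$ \emph{easy} if there are sets $A_1,\dots,A_k\subseteq[M]$ of size $u$, and a sequence $p_1,\dots,p_m\in[k]$ that changes its value at most $s$ times, such that $I_i\subseteq A_{p_i}$ for all $i$.

Let each $I_i$ consist of $d$ independent uniform samples from $[M]$. Since $k\ge2$ and $r\ge3$, we have $\frac1{3k}\le\frac uM\le\frac{1.1}k$. The number of choices for $A_1,\dots,A_k$ is at most
\[
(eM/u)^{uk}\le(3ek)^{1.1kr}\le k^{5kr}.
\]
The number of choices for $p_1,\dots,p_m$ is at most
\[
\binom{m+s}{s}k^{s+1}\le(3/2)^m\cdot3^s\cdot k^{s+1}\le(3/2)^m\cdot k^{kr}.
\]
A fixed choice satisfies all the inclusions with probability at most $(1.1/k)^{dm}$. As $1.65\le k^{3/4}$, the sequence is easy with probability at most
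\[
k^{6kr}\cdot(1.65/k)^{dm}\le k^{6kr-dm/4}<1.
\]
We fix a sequence that is not easy, with $|I_i|\le d$ for all $i$.

\subsection{Construction and analysis}

The DAG has $M$ disjoint pyramids, and its other $n_0$ nodes form a main chain $z_1,\dots,z_{n_0}$. For $j\ge0$ and $i\in[m]$, node $z_{jm+i}$ also has edges from the apexes indexed by $I_i$. The in-degree is at most $\Delta$. Since $n\ge24kr^3$ and $m\le26kr/d$, we have $n_0\ge n/2\ge4m$. In particular, every strategy has at least $n/2$ compute steps.

We claim that a stretch of consecutive steps with at most $s$ load steps contains the first computations of fewer than $2m$ chain nodes. Otherwise, it contains the first computations of $y_i:=z_{jm+i}$ for all $i\in[m]$, for some $j\ge1$. Let $A_p$ be the union of the sets $I_i$ such that processor $p$ computes $y_i$ in the stretch. Just after its first such computation, $p$ has two pebbles on the main chain, and thus has pebbles on at most $r-2$ pyramids. Each further pyramid in $A_p$ requires a load by $p$, so $|A_p|\le u$.

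We now select one computation of each $y_i$ in the stretch, going backwards from the first computation of $y_m$. Let $p_i$ be the processor of the computation selected for $y_i$. For $i\ge2$, consider how $p_i$ obtained the pebble on $y_{i-1}$ that it uses. If it computed $y_{i-1}$, select that computation. If it loaded $y_{i-1}$, select a first computation of $y_{i-1}$. The selected computations are in increasing order of time, and if $p_{i-1}\ne p_i$, then a load step lies between the two. Hence $p_1,\dots,p_m$ changes its value at most $s$ times. After enlarging the sets $A_p$ to size $u$, this shows that our sequence is easy, a contradiction.

Given a strategy with $Q$ load steps, cut it at every $(s+1)$-th load step, omitting these steps. This leaves at most $\frac Q{s+1}+1$ stretches with at most $s$ load steps each. By the claim,
\[
Q\ge(s+1)\left(\frac{n_0}{2m}-1\right)\ge\frac r{10}\cdot\frac{n_0}{4m}\ge\frac{\Delta n}{4160k}.
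\]

Finally, one processor with $kr$ pebbles can compute and save all pyramid nodes at cost $O(gkr^3)$. It then loads the $kr-2$ apexes and computes the main chain with its last two pebbles. \qed

\section{Arbitrarily many processors: proof of Theorem~\ref{th:lower}}\label{app:lower}

We fix $\delta=1/12$ and $\varepsilon=1/800$, and use the following standard covering fact.

\begin{lemma}\label{lem:cover}
Let $\mu$ be a nonnegative weight function on the integers with finite support and total weight $M$, and let $\theta>0$. The union of all intervals $J$ with $\mu(J)>\theta|J|$ has at most $2M/\theta$ elements.
\end{lemma}

\begin{proof}
There are finitely many such intervals. Take a minimal subfamily with the same union. It covers every point at most twice, so its total length is at most $2M/\theta$.
\end{proof}

\subsection{Local expanders}

The two lemmas in this subsection are versions of arguments from~\cite{EGS,ABP18}. We prove them in the form that we need.

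\begin{lemma}\label{lem:expander}
For every $N\ge2$, there is a DAG $H_N$ on $[N]$ with in-degree $O(\log N)$, whose edges go from smaller to larger numbers and include all pairs $(y-1,y)$, with the following property. For all integers $x$ and $\ell\in[N]$, and all vertex sets $A\subseteq(x-\ell,x]$ and $B\subseteq(x,x+\ell]$ with $|A|,|B|\ge\delta\ell$, there is an edge from $A$ to $B$.
\end{lemma}

\begin{proof}
Let $b=\lceil\log N\rceil$. Join all pairs at distance less than $2b$; this settles the case $\ell\le b$. Next, for each vertex $y$ and each $i\in[b+1]$, draw $12/\delta^2$ independent uniform samples from the $2^i$ integers preceding $y$. Add an edge to $y$ from every sample that lies in $[N]$.

For $b<\ell\le N$, choose $i$ with $2\ell\le2^i<4\ell$. Each sample drawn for this $i$ and a vertex of $B$ lies in $A$ with probability at least $\delta/4$. Hence there is no edge from $A$ to $B$ with probability at most $e^{-3\ell}$. There are at most $N\cdot4^\ell\le8^\ell$ choices of $(x,A,B)$, and $\sum_{\ell\ge1}(8/e^3)^\ell<1$.
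\end{proof}

\begin{lemma}\label{lem:connect}
Let $U,T,W$ be a partition of $[N]$ such that $H_N$ has no edge from $W$ to $U$. Let $0\le x<y\le N$ and $a,b\ge1$ be integers with $y-x\ge4\max\{a,b\}$. Assume that
\[
|T\cap(y-\ell,y]|\le\delta\ell\ \text{ for all }\ell\ge a,\qquad
|T\cap(x,x+\ell]|\le\delta\ell\ \text{ for all }\ell\ge b.
\]
If $|U\cap(y-a,y]|\ge\delta a$, then $|U\cap(x,x+b]|\ge b/2$.
\end{lemma}

\begin{proof}
Let $z=y-x$, and consider the values $\ell=a,2a,4a,\dots$ that are smaller than $z$. We show by induction that
\[
|U\cap(y-\ell,y]|\ge\delta\ell\qquad\text{and}\qquad|W\cap(y-2\ell,y-\ell]|<\delta\ell.
\]
The first inequality is assumed for $\ell=a$, and it always implies the second by Lemma~\ref{lem:expander}. If $2\ell<z$, then $(y-2\ell,y-\ell]$ lies in $[N]$ and has at most $2\delta\ell$ elements of $T$. It thus has at least $(1-3\delta)\ell\ge2\delta\ell$ elements of $U$, which gives the first inequality for $2\ell$.

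The intervals $(y-2\ell,y-\ell]$ cover $(x,y-a]$, and their lengths sum to less than $2z$. Hence $|W\cap(x,y-a]|<2\delta z$.

Suppose that $|W\cap(x,x+b]|\ge\delta b$. The same argument, with the direction reversed and with $U$ and $W$ exchanged, gives $|U\cap(x+b,y]|<2\delta z$. Since $|T\cap(x,y]|\le\delta z$, the interval $(x+b,y-a]$ then has fewer than $5\delta z<z/2$ elements. This contradicts $z\ge4\max\{a,b\}$. Therefore $W$ and $T$ each have at most $\delta b$ elements in $(x,x+b]$, and the claim follows.
\end{proof}

\subsection{The gadget}

Let $D^*=\lceil30r\log r\rceil$. The gadget $\Gamma$ has an integer parameter $D$ with $1\le D\le D^*$. Set
\[
w=24r,\qquad N=16wD=384rD,\qquad t=\left\lceil\frac{\text{maximum in-degree of }H_N}{\Delta-1}\right\rceil.
\]
Replace every vertex $y$ of $H_N$ by a path of $t$ nodes, called \emph{cell $y$}. The last node of a cell is its \emph{tip}. For each edge $(x,y)$ of $H_N$, add an edge from the tip of $x$ to some node of cell $y$. We do this so that every node receives at most $\Delta-1$ of these edges, and the edge for $(y-1,y)$ enters the first node of cell $y$.

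Then $\Gamma$ has in-degree at most $\Delta$ and contains a Hamiltonian path. Since $r\ge3$, we have $N\le384\cdot31\cdot r^3\le r^{12}$. Hence
\begin{equation}\label{eq:t}
t=O\left(\frac{\Delta+\log r}{\Delta}\right),\qquad Nt=O(r^2\log^2r)=O(r^3).
\end{equation}

\subsection{A single processor with few loads}

For $S\subseteq[N]$, the \emph{$S$-game} is played on $\Gamma$ by one player with $r$ pebbles, starting from the empty configuration. A move removes a pebble, places a pebble on a node whose in-neighbors all have pebbles, or places a pebble on any node of a cell in $S$.

\begin{lemma}\label{lem:doubling}
Let $|S|\le\varepsilon N$, and let $v>N/2$ be a cell with $|S\cap(v-\ell,v]|\le\delta\ell$ for all $\ell\ge1$. Every play of the $S$-game that pebbles the tip of $v$ makes at least $2^D$ placements outside the cells of $S$. If $D=D^*$, then no such play exists.
\end{lemma}

\begin{proof}
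Consider the $2D$ \emph{windows} $(4wi,4wi+w]$ for $0\le i<2D$. A window is \emph{clean} if every interval $J$ containing it has $|S\cap J|\le\delta|J|/2$. By Lemma~\ref{lem:cover}, the other windows lie in a set of size at most $48\varepsilon N\le wD$. Hence we can choose $D$ clean windows $X_1,\dots,X_D$, numbered from right to left.

A \emph{period} is a sequence of consecutive moves. It \emph{covers} a window $X$ if it places pebbles on the tips of at least $w/4$ distinct cells of $X\setminus S$. Given a period $\tau$, define:
\begin{itemize}
\item $T$ as the cells that are in $S$ or contain a pebble at the start of $\tau$;
\item $U$ as the cells outside $T$ whose tip receives a pebble during $\tau$;
\item $W$ as the remaining cells.
\end{itemize}
A cell $y\in U$ is empty at the start of $\tau$ and is not in $S$, so all its nodes are computed during $\tau$. Hence the tip of each in-neighbor of $y$ in $H_N$ has a pebble at the start of $\tau$ or receives one during $\tau$. This shows that there is no edge from $W$ to $U$. Also, $|T\setminus S|\le r=\delta w/2$, so every interval $J$ containing a clean window has $|T\cap J|\le\delta|J|$.

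If $|U\cap X|\ge w/2$ for a window $X$, then $\tau$ splits into two periods that both cover $X$. Indeed, we can end the first period as soon as it covers $X$, which leaves at least $w/4$ other tips for the second.

First let $\tau$ be the whole play. Then $T=S$. The assumption for $\ell=1$ gives $v\notin S$, so $v\in U$. Apply Lemma~\ref{lem:connect} with $y=v$, $a=1$ and $(x,x+b]=X_1$; note that $x\le N/2-4w$, so $y-x\ge4w$. We get $|U\cap X_1|\ge w/2$, so the play splits into two periods that cover $X_1$.

Next let $\tau$ be any period that covers $X_i$, for some $i<D$. Then $|U\cap X_i|\ge w/4-r\ge\delta w$. Apply Lemma~\ref{lem:connect} with $(y-a,y]=X_i$ and $(x,x+b]=X_{i+1}$, so that $a=b=w$ and $y-x\ge5w$. It follows that $\tau$ splits into two periods that cover $X_{i+1}$.

By induction, the play contains $2^D$ disjoint periods that cover $X_D$. Each of them has a placement outside $S$, which proves the first claim.

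If a play that pebbles the tip of $v$ exists, then a shortest one never repeats a configuration. Since $t<N$, the number of configurations is at most
\[
(Nt+1)^r\le N^{2r}\le r^{24r}<2^{D^*}.
\]
For $D=D^*$, this contradicts the first claim.
\end{proof}

\subsection{From one processor to many}

Consider an MPP strategy on a DAG that contains $\Gamma$ as a subgraph. The \emph{phase} of $\Gamma$ consists of the steps from the first computation of its first node to the first computation of its last node, both included. No node of $\Gamma$ has a pebble before the phase.

\begin{lemma}\label{lem:phase}
For any number of processors, the phase of $\Gamma$ has more than $\varepsilon N$ load steps or at least $2^D$ compute steps. If $D=D^*$, then it has more than $\varepsilon N$ load steps.
\end{lemma}

\begin{proof}
Suppose that the phase has at most $\varepsilon N$ load steps. Charge each of them to the largest cell in which some node has been computed before that step. Let $\mu(y)$ be the number of steps charged to cell $y$. By Lemma~\ref{lem:cover}, the intervals $J$ with $\mu(J)>\delta|J|$ cover at most $24\varepsilon N<N/2$ cells. Hence there is a cell $v>N/2$ with
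\[
\mu((v-\ell,v])\le\delta\ell\qquad\text{for all }\ell\ge1.
\]
Let $\sigma$ be the first step in which the tip of $v$ is computed, and let $p$ be a processor that computes it in this step. Let $S$ be the set of cells from which $p$ loads a node before $\sigma$.

In each load step, $p$ loads at most one node, so $|S|\le\varepsilon N$. Suppose that $p$ loads from cell $y$ in a step before $\sigma$. At that time, some node of cell $y$ has been computed, and no node of a cell after $v$ has. Thus the step is charged to one of the cells $y,\dots,v$. It follows that
\[
|S\cap(v-\ell,v]|\le\mu((v-\ell,v])\le\delta\ell\qquad\text{for all }\ell\ge1.
\]
The moves of the red pebbles of $p$ on $\Gamma$, up to and including $\sigma$, form a play of the $S$-game that pebbles the tip of $v$. Its placements outside $S$ happen in distinct compute steps of the phase. Both claims now follow from Lemma~\ref{lem:doubling}.
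\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $D=D^*$. By~\eqref{eq:t}, we have $n\ge Nt$ if $C$ is large enough. Take $\lfloor n/(Nt)\rfloor\ge n/(2Nt)$ copies of $\Gamma$, add an edge from the last node of each copy to the first node of the next, and append a path to reach exactly $n$ nodes. The in-degree is at most $\Delta$. The DAG has a Hamiltonian path, so every strategy has at least $n$ compute steps, and the phases of the copies are disjoint. By Lemma~\ref{lem:phase} and~\eqref{eq:t}, the number of load steps is at least
\[
\frac{n}{2Nt}\cdot\varepsilon N=\frac{\varepsilon n}{2t}=\Omega\left(\frac{\Delta\cdot n}{\Delta+\log r}\right).\qedhere
\]
\end{proof}

\section{Splitting fast memory: proof of Theorem~\ref{th:fair}}\label{app:fair}

The upper bound follows from Theorem~\ref{th:upper} and $\OPT^{(1)}\ge n$. Letting $n\to\infty$ in Lemma~\ref{lem:pool} gives
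\begin{equation}\label{eq:fair}
\rho=\Omega(1+g\Delta/k)
\end{equation}
for all $k\ge2$. If $k<1200\log(gr)$ and $g\le r$, then $k<2400\log r$. Hence $\kappa\ge k/2400$, and~\eqref{eq:fair} suffices.

Now let $k\ge1200\log(gr)$. We use the gadget $\Gamma$ with $D=\min\{D^*,\lceil2\log(gr)\rceil\}$ as our DAG, so $n=Nt$ and $D\ge4$. One processor can pebble $\Gamma$ without I/O or recomputation, by keeping a pebble on every tip and using two more pebbles inside the cells. This needs $N+2\le385rD\le kr$ pebbles, so $\OPT^{(1)}=n$.

For $k$ processors, we claim that $\OPT^{(k)}\ge g\varepsilon N$. If $D=D^*$, this is immediate from Lemma~\ref{lem:phase}. Otherwise $2^{D/2}\ge gr$ and $2^{D/2}\ge D$, so $2^D\ge grD\ge g\varepsilon N$. Then both alternatives of Lemma~\ref{lem:phase} give the claim. We also have $\OPT^{(k)}\ge n$, due to the Hamiltonian path. By~\eqref{eq:t},
\[
\rho\ge\max\left\{1,\frac{g\varepsilon}{t}\right\}=\Omega\left(1+\frac{g\Delta}{\Delta+\log r}\right).
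\]
Together with~\eqref{eq:fair}, this gives $\rho=\Omega(1+g\Delta/\kappa)$. \qed

\end{document}
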